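# Dimension-free distribution theory for network-constrained regularization with Gaussian predictors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** Li and Li (2008) showed that their network-constrained estimator, centered and scaled, converges in law to the minimizer of a Gaussian criterion when the number $p$ of predictors is fixed. They left open the case of growing $p$, which is the one met in genomic studies.

**Results:** We assume independent centered Gaussian predictor vectors, errors independent of them, and non-random tuning parameters with a positive lasso weight. The dimension, covariance matrix, graph and coefficients are arbitrary. For any error distribution, the estimator is within total variation distance $A\sqrt{D/n}$ of the minimizer of a corrected Gaussian criterion. Here $A$ is an absolute constant, and $D$ measures prediction error and degrees of freedom. The bound comes from an explicit likelihood ratio. For Gaussian errors we also prove an exact identity: a closely related criterion reproduces the law of the estimator at a random sample size $n+O_p(\sqrt n)$.

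**Conclusions:** For Gaussian predictors, the corrected criterion approximates the probability of every event, including the selection of any given subnetwork, whenever $D=o(n)$. No separate condition on $p$, sparsity or eigenvalues is needed.

## 1 INTRODUCTION

Genomic studies often relate an outcome to many genes that are linked by a known network. For the linear model $y=X\beta+\epsilon$ with $n$ observations and $p$ predictors, Li and Li (2008) proposed the estimator

$$\hat\beta=\operatorname{argmin}_b\{\|y-Xb\|^2+\operatorname{pen}(b)\},\qquad \operatorname{pen}(b)=\lambda_1|b|_1+\lambda_2b^TLb,\tag{1}$$

where $L$ is the normalized Laplacian of the network. Their Theorem 2, in the tradition of Knight and Fu (2000), assumes that $p$ is fixed, $X^TX/n$ has a non-singular limit $C$, and $\lambda_l/\sqrt n\to\lambda_0^{(l)}$. It states that $\sqrt n(\hat\beta-\beta)$ converges in law to the minimizer of

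$$V(u)=-2u^TW+u^TCu+\lambda_0^{(1)}\sum_j\{u_j\operatorname{sgn}\beta_j+|u_j|1(\beta_j=0)\}+2\lambda_0^{(2)}\beta^TLu,$$

where $W\sim N(0,\sigma^2C)$ and $\sigma^2$ is the error variance.

Several lines of work have since allowed $p$ to grow. Li and Li (2010) and Hebiri and van de Geer (2011) obtained error bounds and selection consistency. Javanmard and Montanari (2018) and Bellec and Kuchibhotla (2019) approximated penalized estimators by minimizers of criteria like $V$. For the lasso with $s$ non-zero coefficients, their remainders are negligible on the $\sqrt n$ scale when $s\log p=o(\sqrt n)$ and eigenvalue conditions hold.

Larger models have been treated with the convex Gaussian min-max theorem (Gordon, 1988; Stojnic, 2013; Thrampoulidis *et al.*, 2015), which compares the optimal value of (1) with that of an auxiliary problem. It yields concentration of Lipschitz statistics of the estimator (Miolane and Montanari, 2021; Celentano *et al.*, 2023), and Han and Shen (2023) extended such results beyond Gaussian designs. Concentration does not determine the probability of a general event. Central limit theorems are available for a single debiased contrast (Bellec and Zhang, 2023) and for strongly convex penalties with $p=O(n)$ (Louart, 2026).

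Here we show that, for Gaussian predictors, the *minimizers* of (1) and of a variant of the auxiliary problem are close in total variation. The bound contains no factor depending on $p$ or on the conditioning of $C$. We also give two exact relations between such minimizers. To our knowledge these results are new even for the lasso.

The main tool is the Kac–Rice formula (Azaïs and Wschebor, 2009). It was applied to minimum contrast estimators by Skovgaard (1990), and to high-dimensional empirical risks by Maillard *et al.* (2020) and Asgari *et al.* (2025). Like Zhou (2014), who treated fixed designs, we track the estimator together with its subgradient.

Section 2 defines the corrected criterion, Section 3 states the theorems, and Section 4 applies them to inference. A discussion follows, and the proofs are in the Appendix.

## 2 A GAUSSIAN CRITERION FOR NETWORK-CONSTRAINED REGULARIZATION

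Throughout, the rows of $X$ are independent $N(0,C)$ vectors, where $C\ne0$ may be singular. The error vector is independent of $X$, and $\lambda_1>0$ and $\lambda_2\ge0$ are non-random. Except in Theorem 1, we take $n\ge2$ and condition on $\epsilon$, which may be any non-zero vector. Write

$$R=\|\epsilon\|,\qquad \sigma_n=R/\sqrt n,\qquad r=y-X\hat\beta,\qquad \|\delta\|_C^2=\delta^TC\delta .$$

Among several minimizers we choose the one of least Euclidean norm. The letter $A$ denotes absolute constants.

Let $Z\sim N(0,C)$ and $\xi\sim\chi^2_{n-1}$ be independent. Define

$$m(b)=\sqrt{R^2+\xi\|b-\beta\|_C^2},\qquad \rho(b)=m(b)-Z^T(b-\beta),$$

$$\beta^*=\operatorname{argmin}_b\{\rho(b)_+^2+\operatorname{pen}(b)\}.\tag{2}$$

This convex criterion corrects $V$. Indeed, if $p$ is fixed and $\sigma_n\to\sigma>0$, then $\rho(\beta+u/\sqrt n)_+^2-R^2$ converges in probability to $-2\sigma Z^Tu+u^TCu$.

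### 2.1 Solution of the two problems

With $m$ and $\rho$ evaluated at $\beta^*$, put

$$\delta=\beta^*-\beta,\qquad \zeta=\rho/m,\qquad t=\zeta\xi,\qquad \eta=\xi R^2/m^2,\qquad a=Z-\xi C\delta/m .$$

**LEMMA 1.** *Almost surely, $r\ne0$ and all minimizers $b$ of (1) have the same value of $Cb$. All minimizers of (2) also have the same value of $Cb$.*

We compare the triples

$$\hat O=(\hat\beta,\ X^Tr,\ \|r\|)\qquad\text{and}\qquad O^*=(\beta^*,\ \rho_+a,\ \rho_+).$$

## 3 PROPERTIES OF THE ESTIMATOR

### 3.1 The exact distribution

Our first result has no error term.

**THEOREM 1.** *Suppose that the errors are independent $N(0,\sigma^2)$ with $\sigma>0$. Let $\hat\beta_{(j)}$ be the estimator (1) computed from $j$ observations, with the same $\lambda_1,\lambda_2$ for all $j$, and let $\hat\beta_{(0)}=0$. Independently of the data, draw $Q\sim N(\sqrt n,1)$. Set $\nu=0$ if $Q\le0$, and $\nu=1+\mathrm{Poisson}(\sqrt n\,Q)$ otherwise. Then*

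$$\hat\beta_{(\nu)}\overset{d}{=}\operatorname{argmin}_b\Big\{\Big(\sqrt{n(\sigma^2+\|b-\beta\|_C^2)}+\sigma Z_0-Z^T(b-\beta)\Big)_+^2+\operatorname{pen}(b)\Big\},$$

*where $Z_0\sim N(0,1)$ is independent of $Z$.*

Note that $\nu=n+O_p(\sqrt n)$.

For a fixed sample size and arbitrary errors, the relation takes the form of a weight. Let $S$ be the support of $\beta^*$, let $c=C\delta/\|\delta\|_C$, and define the polynomial

$$q(s_1,s_2)=\det\big[\{aa^T+s_1(C-cc^T)+s_2cc^T+\lambda_2L\}_{SS}\big],$$

with $q=1$ if $S$ is empty. Set $\omega=1$ if $C\delta=0$, set $\omega=0$ if $\rho\le0$, and otherwise set

$$\omega=\frac Rm\,\zeta^{n-1}e^{\xi(1-\zeta)}\,\frac{(1+\partial_{s_1}+\eta\,\partial_{s_2})(1+\partial_{s_1})^{n-2}q\,(0,0)}{q(\zeta\xi,\zeta\eta)}.\tag{3}$$

**THEOREM 2.** *If $C$ is non-singular, then for every Borel set $\mathcal B$,*

$$\Pr(\hat O\in\mathcal B,\ \epsilon^Tr>0)=E[\omega\,1(O^*\in\mathcal B)].$$

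*The identity also holds for singular $C$, with $q$ defined by (7) below.*

### 3.2 Asymptotic property

Define

$$D=1+E\min\Big\{n,\ \frac{n\|\delta\|_C^2}{\sigma_n^2}+\frac{\sqrt n\,|Z^T\delta|}{\sigma_n}\Big\}.$$

The first term in the sum is a standardized prediction error, and the second plays the role of degrees of freedom. Our main approximation theorem is the following.

**THEOREM 3.** *In the setting of Section 2, for all $n,p,C,\beta$ and every graph,*

$$\sup_{\mathcal B}\big|\Pr(\hat O\in\mathcal B)-\Pr(O^*\in\mathcal B)\big|\le A\sqrt{D/n},$$

*where the supremum is over all Borel sets. The same bound holds for $\Pr(\epsilon^Tr\le0)$.*

To bound $D$ explicitly, let $\bar D=1+E\min(n,\Gamma/\sigma_n^2)$, where

$$\Gamma=\sup_b\Big\{4R|Z^T(b-\beta)|-\frac n4\|b-\beta\|_C^2-\operatorname{pen}(b)+\operatorname{pen}(\beta)\Big\}.$$

**LEMMA 2.** *We have $D\le A\bar D$, and the following bounds hold.*

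*(a) With $+$ denoting the pseudoinverse,*

$$\bar D\le A\big\{1+\operatorname{tr}[C(C+\lambda_2L/n)^+]+\operatorname{pen}(\beta)/\sigma_n^2\big\}.$$

*(b) Suppose that $\max_jC_{jj}\le1$ and $\lambda_1\ge12\sigma_n\sqrt{n\log(np)}$. Let $\beta$ have $s$ non-zero entries, and let $\phi$ be the least eigenvalue of $C$. Then*

$$\bar D\le A+\frac A{\sigma_n^2}\Big[\min\Big\{\lambda_1|\beta|_1,\ \frac{\lambda_1^2s}{n\phi}\Big\}+\lambda_2\beta^TL\beta\Big],$$

*where the second entry of the minimum is omitted if $\phi=0$.*

For example, take i.i.d. errors with mean zero and variance one, $C_{jj}\le1$, $\lambda_1=13\sqrt{n\log(np)}$ and $\lambda_2\beta^TL\beta=o(n)$. Averaging over $\epsilon$ shows that the total variation distance tends to zero if

$$|\beta|_1\sqrt{\log(np)/n}\to0\qquad\text{or}\qquad s\log(np)/(n\phi)\to0 .$$

The first condition places no restriction on the correlations. The second allows nearly linear sparsity. Part (a) covers dense signals that are smooth on the network, and it does not involve the number of selected genes.

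For fixed $p$ and $\lambda_l/\sqrt n\to\lambda_0^{(l)}$, part (a) gives $D=o(n)$. Theorem 3, the limit noted after (2) and convexity then recover the theorem of Li and Li for Gaussian predictors. More generally, the correction can be dropped when $\bar D=o(\sqrt n)$, at the price of a weaker metric.

**COROLLARY 1.** *Let $U$ minimize $-2\sigma_nZ^Tu+u^TCu+\operatorname{pen}(\beta+u/\sqrt n)$. If $\bar D=o(n)$, there is a coupling under which*

$$\|\sqrt n(\hat\beta-\beta)-U\|_C=O_p(\sigma_n\bar D/\sqrt n).$$

## 4 APPLICATION TO SIMULTANEOUS INFERENCE

Suppose that $C$ is known and non-singular. With $S$ now the support of $\hat\beta$, define

$$\operatorname{df}(x)=\operatorname{tr}[xC_{SS}(xC_{SS}+\lambda_2L_{SS})^{-1}],\qquad \hat t=\inf\{x>0:x+\operatorname{df}(x)\ge n\},$$

$$\hat Z=\{X^Tr+\hat t\,C(\hat\beta-\beta)\}/\|r\|.$$

When $\hat t>0$, the vector $C^{-1}\hat Z$ is the studentized error of the debiased estimator $\hat\beta+C^{-1}X^Tr/\hat t$. Degrees-of-freedom adjustments of this kind are studied by Bellec and Zhang (2023) and Celentano *et al.* (2023). Theorem 3 gives a normal approximation for all $p$ coordinates at once.

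**COROLLARY 2.** *There is a coupling of $\hat Z$ with $Z\sim N(0,C)$ such that*

$$E\min\{1,\|C^{-1/2}(\hat Z-Z)\|\}\le A\sqrt{D/n}.$$

The norm is not divided by $\sqrt p$, so the approximation holds simultaneously for all standardized linear contrasts.

## 5 DISCUSSION

For Gaussian predictors, we have replaced a weak limit in fixed dimension by exact formulas and a total variation bound in every dimension. The proofs of Theorems 1 and 3 use only that the penalty is finite and convex with a unique minimizer. They apply to every such penalty, with $\hat\beta_{(0)}$ equal to that minimizer.

The requirement $D=o(n)$ cannot be relaxed to $D\le\gamma n$ for a small constant $\gamma$. Take $C=I$, $\lambda_2=0$ and $p/n\to\gamma\in(0,1)$, and let $\lambda_1$ vanish fast enough. Then $D\le Ap$. In the unpenalized limit,

$$\|\hat\beta-\beta\|^2\overset d=R^2\,\frac{\mathrm{Beta}(p/2,(n-p)/2)}{\chi^2_{n-p+1}},\qquad \|\delta\|^2=\frac{R^2\|Z\|^2}{\xi(\xi-\|Z\|^2)}.$$

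The first formula has independent factors, and the second holds when $\xi>\|Z\|^2$. By the delta method the two logarithms are asymptotically normal, with variances $2/n$ times

$$\frac{1-\gamma}\gamma+\frac1{1-\gamma}\qquad\text{and}\qquad\frac1{\gamma(1-\gamma)^2}+\frac{(2-\gamma)^2}{(1-\gamma)^2}.$$

These differ, so the total variation distance does not vanish. Theorems 1 and 2 remain valid in this regime.

Unlike the fixed-$p$ theorem, our results need Gaussian predictors. They also do not cover tuning by cross-validation. Both extensions are left open.

## APPENDIX: PROOFS

### A.1 Reduction and proof of Lemma 1

Write $C=FF^T$, where $F$ is $p\times k$ of rank $k$. Put $w=F^T(b-\beta)$ and

$$h(w)=\tfrac12\min\{\operatorname{pen}(b):F^T(b-\beta)=w\}.$$

This function is finite, convex and coercive, with unique minimizer $w_0=-F^T\beta$.

In the Appendix, $X$ denotes an $n\times k$ standard normal matrix, so that the design is $XF^T$, and $Z=Fg$ with $g\sim N(0,I_k)$. Both problems minimize $\frac12\rho(w)_+^2+h(w)$, with

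$$\rho(w)=\|\epsilon-Xw\|\qquad\text{or}\qquad\rho(w)=m(w)-g^Tw,\quad m(w)=\sqrt{R^2+\xi\|w\|^2}.$$

We now write $a=-\nabla\rho(w)$, so the vector $a$ of Section 2 becomes $Fa$. In both problems the selected $b$ is the same function of the minimizing $w$.

In the first problem the minimizers lie in a bounded set that does not depend on $X$. The optimal value is therefore locally Lipschitz in $X$, hence differentiable almost everywhere. At such a point its gradient equals $-rw^T$ for every minimizer $w$. All minimizers share the residual $r$, so $w$ is unique if $r\ne0$. If $r=0$, then $0\in\partial h(w)$, so $\epsilon=Xw_0$, which has probability zero. This argument also covers $n=1$.

In the second problem $\rho$ is strictly convex, so $\rho_+^2$ is strictly convex wherever it is positive. On a segment of minimizers we must therefore have $\rho\le0$. Every point of the segment then minimizes $h$, so the segment is a point. ∎

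### A.2 A density formula

Let $\operatorname{prox}(z)=\operatorname{argmin}_w\{\frac12\|w-z\|^2+h(w)\}$. The map $z\mapsto(\operatorname{prox}z,\ z-\operatorname{prox}z)$ is a Lipschitz bijection onto the graph of $\partial h$ (Minty, 1962). For almost every $z$, the derivative $J$ of $\operatorname{prox}$ exists and is symmetric, with $0\preceq J\preceq I$. Define

$$\Delta(M)=\det(MJ+I-J)=\det(J^{1/2}MJ^{1/2}+I-J).$$

**LEMMA 3.** *Let $\Omega$ be a random vector with a continuous density on an open set. Let $\rho(w,\Omega)$ be convex in $w$, and suppose that $\frac12\rho_+^2+h$ almost surely has a unique minimizer. Let $\mathcal U$ be an open set of pairs $(w,\Omega)$ on which $\rho$ is smooth and positive and $\Omega\mapsto(\rho,a)$ has surjective derivative. Put $K=aa^T+\rho\nabla_w^2\rho$.*

*On the event that the minimizer satisfies $(w,\Omega)\in\mathcal U$, the pair $(z,\rho)=(w+\rho a,\rho)$ has sub-probability density*

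$$\rho^{-k}f_w(\rho,a)\,E[\Delta(K)\mid\rho,a],\qquad w=\operatorname{prox}z,\quad a=(z-w)/\rho.\tag{4}$$

*Here the density $f_w$ of $(\rho,a)$ and the conditional expectation are computed with $w$ fixed, by integration over the fibres of $\Omega\mapsto(\rho,a)$ in $\mathcal U$.*

Fibre integrals are defined at every value of $(\rho,a)$ and may be computed in any smooth coordinates.

*Proof.* Let $Y(w,\Omega)=(\rho a,\rho)$. By a partition of unity we may work on an open set where $\Omega=(\Omega',\Omega'')$ and $(w,Y,\Omega'')$ are smooth coordinates. The optimality condition $\rho a\in\partial h(w)$ becomes

$$Y(\operatorname{prox}z,\Omega)=(z-\operatorname{prox}z,\ \rho).$$

This determines $\Omega$ as a locally Lipschitz function of $(z,\rho,\Omega'')$. Differentiating with $\Omega''$ fixed gives

$$\partial_{\Omega'}Y\,d\Omega'=\big((KJ+I-J)\,dz,\ d\rho+a^TJ\,dz\big).$$

The absolute Jacobian is thus $\Delta(K)/|\det\partial_{\Omega'}Y|$.

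The area formula states that $\int\psi\,|\det\nabla\Theta|=\int\sum_{x\in\Theta^{-1}(v)}\psi(x)\,dv$ for measurable $\psi\ge0$ and locally Lipschitz $\Theta$ between spaces of equal dimension (Evans and Gariepy, 1992). Apply it to the map just constructed, with $\psi$ the product of a test function of $(z,\rho)$, the partition weight and the density of $\Omega$. The preimages of $\Omega$ correspond exactly to its minimizers in the chosen open set. Integration over $\Omega''$ against $|\det\partial_{\Omega'}Y|^{-1}$ is integration over a fibre of $Y$, and $Y$ has density $\rho^{-k}f_w$. This gives (4). ∎

The function $\Delta$ is affine in each rank-one direction, so $\Delta(M+bb^T)=\Delta(M)+d\Delta(M)[bb^T]$. For independent random vectors $b_i$ with finite second moments, induction gives

$$E\,\Delta\Big(M+\sum_ib_ib_i^T\Big)=\prod_i(1+\partial_{x_i})\,\Delta\Big(M+\sum_ix_iE\,b_ib_i^T\Big)\Big|_{x=0}.\tag{5}$$

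This is the mixed characteristic polynomial identity of Marcus *et al.* (2015). We write $(j)_l=j(j-1)\cdots(j-l+1)$, which is the value of $(1+\partial_x)^jx^l$ at zero. Standard normal densities are denoted by $\varphi$.

### A.3 Proof of Theorem 1

Rescale so that $\sigma=1$. For fixed $w$ put

$$\tau=\sqrt{1+\|w\|^2},\qquad o=(1,-w)/\tau,\qquad T_0=I-ww^T/\tau^2,$$

$$v=(\rho+a^Tw,\ a),\qquad \ell=v^To=\rho/\tau .$$

The change of variables $(\rho,a)\mapsto v$ has unit Jacobian. Write $\Delta(aa^T+xT_0)=\sum_lq_lx^l$ and $\mu_j=\int_0^\infty x^j\varphi(x)\,dx$.

With $j+1$ observations, $v=(\epsilon,X)^Tr/\rho$ and $r=\tau(\epsilon,X)o$. Hence $\ell\sim\chi_{j+1}$, and the projection of $v$ on $o^\perp$ is an independent standard normal vector. The density of $v$ is $\varphi(v)\ell^j/\mu_j$ on $\ell>0$.

Rotate the rows so that the first basis vector is $r/\rho$. Then $K=X^TX=aa^T+\sum_{i=1}^jb_ib_i^T$, where the $b_i$ are independent $N(0,T_0)$ and independent of $v$. By (4) and (5), the density of $(z,\rho)$ is

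$$\rho^{-k}\varphi(v)\,\frac{\ell^j}{\mu_j}\sum_lq_l\,(j)_l.\tag{6}$$

For the Gaussian criterion, $\rho(w)=\sqrt n\,\tau+Z_0-g^Tw$, and the minimizer is unique as in A.1. Here $v=(Z_0,g)+\sqrt n\,o$ and $K=aa^T+\sqrt n\,\ell\,T_0$. On $\rho>0$, the density (4) is therefore

$$\rho^{-k}\varphi(v)\,e^{\sqrt n\ell-n/2}\sum_lq_l(\sqrt n\,\ell)^l .$$

Now $\Pr(\nu=j+1)=e^{-n/2}n^{j/2}\mu_j/j!$ and $\sum_jx^j(j)_l/j!=x^le^x$. The last density is thus the mixture of the densities (6) with weights $\Pr(\nu=j+1)$.

The remaining mass, $\Pr(\nu=0)$, belongs to the event $\rho\le0$. On that event the minimizer is $w_0$, which corresponds to $b=0$. ∎

### A.4 Proof of Theorem 2

The minimizer is $w=0$ exactly when $X^T\epsilon\in\partial h(0)$ in the first problem, and when $Rg\in\partial h(0)$ in the second. Since $X^T\epsilon\overset d=Rg$, these parts of the two laws agree.

For $w\ne0$ put $\alpha=\|w\|$, $e=w/\alpha$, $\Pi=I-ee^T$ and

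$$q(s_1,s_2)=\Delta(aa^T+s_1\Pi+s_2ee^T).\tag{7}$$

Let $\kappa$ be the component of $Xe$ along $\epsilon/R$, and let $B$ be the norm of its orthogonal part.

*A null event.* At a non-zero minimizer, $B>0$ almost surely. To see this, rotate the rows to write the loss as $(R-x_1^Tw)^2+\|X'w\|^2$, with $X'$ independent of $x_1$. If $X'w=0$, then $w$ also solves the problem with the single row $x_1$. That solution is almost surely unique by A.1 and is independent of $X'$. If it is non-zero, it lies in the kernel of $X'$ with probability zero.

We apply Lemma 3 to the first problem on $\{w\ne0,\ B>0,\ \epsilon^Tr>0\}$, and to the second on $\{w\ne0,\ \rho>0\}$.

*The densities $f_w$.* Fix $w$. In the first problem, $\kappa\sim N(0,1)$ and $B\sim\chi_{n-1}$ are independent. Define $(\zeta,\xi)\in(0,\infty)^2$ by

$$\kappa=R(1-\zeta)/\alpha,\qquad B=\zeta\sqrt\xi,$$

and let $m=\sqrt{R^2+\xi\alpha^2}$. Then $\epsilon^Tr=R^2\zeta$. In the second problem, $g^Te=m(1-\zeta)/\alpha$. In both problems,

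$$\rho=\zeta m,\qquad \rho+a^Tw=R^2/m,$$

and $\Pi a$ is standard normal on $e^\perp$, independent of $(\zeta,\xi)$. The map $(\zeta,\xi)\mapsto(\rho,a^Tw)$ is a diffeomorphism onto its image. This also verifies the surjectivity required in Lemma 3.

Let $f_\chi(x)\propto x^{n-2}e^{-x^2/2}$ be the $\chi_{n-1}$ density. The ratio of the two densities $f_w$ equals that of the densities of $(\zeta,\sqrt\xi)$, namely

$$\frac{(R\zeta/\alpha)\,\varphi(R(1-\zeta)/\alpha)\,f_\chi(\zeta\sqrt\xi)}{(m/\alpha)\,\varphi(m(1-\zeta)/\alpha)\,f_\chi(\sqrt\xi)}=\frac Rm\,\zeta^{n-1}e^{\xi(1-\zeta)}.$$

*The determinants.* In the second problem, $K=aa^T+\zeta\xi\Pi+\zeta\eta\,ee^T$, so $\Delta(K)=q(\zeta\xi,\zeta\eta)>0$.

In the first problem, condition on $Xe$. Choose an orthonormal basis of $\mathbb R^n$ that starts with $r/\rho$ and whose first two vectors span $r$ and $Xe$. The parallelograms spanned by $(r,Xe)$ and $(\epsilon,Xe)$ have the same area. The second coordinate of $Xe$ can therefore be taken to be $RB/\rho=\sqrt\eta$. In this basis the rows of $X$ are

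$$a,\qquad \sqrt\eta\,e+g_2,\qquad g_3,\ \dots,\ g_n,$$

where the $g_i$ are independent standard normal vectors on $e^\perp$, independent of $(\rho,a)$. By (5), $E[\Delta(X^TX)\mid\rho,a]$ is the numerator in (3). Hence the ratio of the two densities (4) is $\omega$. Both triples are the same function of $(z,\rho)$, which proves the identity.

*The explicit polynomial.* Let $C$ be non-singular, and let $F_S$ consist of the rows of $F$ indexed by $S$. On each polyhedron of values of $z$ that give a fixed sign pattern of $b$, the map $\operatorname{prox}$ is affine, with

$$J=F_S^T(C_{SS}+\lambda_2L_{SS})^{-1}F_S.\tag{8}$$

Sylvester's identity gives

$$\Delta(M)=\frac{\det(F_SMF_S^T+\lambda_2L_{SS})}{\det(C_{SS}+\lambda_2L_{SS})}.$$

Thus (7) is proportional to the polynomial in Section 3.1, and the factor cancels in (3). ∎

### A.5 Proof of Theorem 3

By Theorem 2, both quantities to be bounded are at most $E(1-\omega)_+$. All variables below refer to the minimizer $w$ of the second problem. Put

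$$n_1=n-1,\qquad d=\min\{1,\ n\alpha^2/R^2+|g^Tw|/R\},\qquad D_\xi=1+nE[d\mid\xi],$$

so that $ED_\xi=D$. The event $|\xi-n_1|>n_1/2$ has probability at most $A/n$. Fix $\xi$ outside it, and let

$$\mathcal G=\{g:\ 0<\xi\alpha^2<R^2,\ |\zeta-1|<1/2\}.$$

This set is open, because the unique minimizer is continuous in $g$. Outside $\mathcal G$, either $w=0$ and $\omega=1$, or $d\ge1/2$. These cases contribute at most $2Ed\le2\sqrt{D/n}$.

On $\mathcal G$ define

$$T=\Pi+\frac{R^2}{m^2}ee^T,\qquad G=J(KJ+I-J)^{-1},\qquad \bar N=\operatorname{tr}(tTG),$$

$$f=\nabla m(w)=\xi w/m,\qquad x=g^Tf=\xi-t .$$

Then $K=aa^T+tT$, $I/2\preceq T\preceq I$ and $\|f\|^2+|x|\le And$. For invertible $J$ we have $G=(K+J^{-1}-I)^{-1}$. By continuity, $0\preceq G\preceq K^{-1}$ in general. Hence $a^TGa\le1$, and the eigenvalues of $tT^{1/2}GT^{1/2}$ lie in $[0,1]$.

The next lemma is a localized analogue of the second-order Stein inequality of Bellec and Zhang (2021).

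**LEMMA 4.** *For almost every such $\xi$, $\ E[\,|x-\bar N|\,1_{\mathcal G}\mid\xi]\le A\sqrt{D_\xi}$.*

*Proof.* We first show that $f$ is Lipschitz on $\mathcal G$. On the ball $\xi\|w\|^2\le R^2$, the Hessian of $m$ lies between $\xi I/(3R)$ and $\xi I/R$. For $g_1,g_2\in\mathcal G$, strong convexity of $m$ gives

$$a_1^T(w_1-w_2)\le\rho_2-\rho_1-(g_1-g_2)^Tw_2-\frac{\xi}{6R}\|w_1-w_2\|^2 .$$

Multiply by $\rho_1$ and add the same inequality with the indices exchanged. The resulting left side is non-negative because $\rho_ia_i\in\partial h(w_i)$. Since $R/2\le\rho_i\le3R$,

$$(\rho_1-\rho_2)^2+\frac\xi6\|w_1-w_2\|^2\le\|g_1-g_2\|\Big(3R\|w_1-w_2\|+\frac R{\sqrt\xi}|\rho_1-\rho_2|\Big).$$

So $\rho$ is Lipschitz on $\mathcal G$, $\|w_1-w_2\|\le AR\|g_1-g_2\|/\xi$, and $\|f_1-f_2\|\le A\|g_1-g_2\|$.

Next we compute the derivative. By Lemma 3, $\operatorname{prox}$ is almost surely differentiable at $z=w+\rho a$. Differentiating $w=\operatorname{prox}(w+\rho a)$ in $g$ gives $\nabla w=G(\rho I-aw^T)$. Therefore

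$$\nabla f=tTG-(t/\rho)\,TGa\,w^T .$$

The first matrix has operator norm at most $\sqrt2$ and squared Frobenius norm at most $2\bar N$. The second has rank at most one and norm at most $\sqrt t\,\alpha/\rho\le1$.

For $|\theta|$ below an absolute constant, $g\mapsto g-\theta f$ is injective on $\mathcal G$, so

$$\int_{\mathcal G}\varphi(g-\theta f)\det(I-\theta\nabla f)\,dg\le1 .$$

Use $\log\det(I-M)\ge-\operatorname{tr}M-\|M\|_F^2$, valid for $\|M\|\le1/2$. This yields $E[e^{\Lambda_\theta}1_{\mathcal G}\mid\xi]\le1$, where

$$\Lambda_\theta=\theta(x-\bar N)-A\theta^2(\|f\|^2+\bar N)-A .$$

We have $\max(\Lambda_\theta,\Lambda_{-\theta})\le e^{\Lambda_\theta}+e^{\Lambda_{-\theta}}$ and $\bar N\le|x|+|x-\bar N|$. For small $\theta>0$, the expectation $\mathcal E$ in the lemma therefore satisfies

$$\theta\mathcal E\le A+A\theta^2(D_\xi+\mathcal E).$$

It is finite because $\bar N\le k$. Taking $\theta$ to be a small absolute multiple of $D_\xi^{-1/2}$ proves the lemma. ∎

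*The weight as an expectation.* Write (7) as $\sum_l(q_{l0}+q_{l1}s_2)s_1^l$. The coefficients are non-negative by the Cauchy–Binet formula. Given $(\xi,g)$, draw integers $(N,\iota)$ with

$$\Pr(N=l+i,\ \iota=i)=q_{li}\,t^l(\zeta\eta)^i/q(t,\zeta\eta),\qquad i=0,1 .$$

The generating function of $N$ is $u\mapsto\det\{I+(u-1)tTG\}$. So $N$ is a sum of independent Bernoulli variables, with mean $\bar N$ and variance at most $\bar N$. Lemma 4 gives $E[\bar N1_{\mathcal G}\mid\xi]\le AD_\xi$, and hence

$$E[\,|x-N|\,1_{\mathcal G}\mid\xi]\le A\sqrt{D_\xi}.\tag{9}$$

The numerator in (3) equals $\sum_l\{q_{l0}(n_1)_l+\eta q_{l1}(n_1-1)_l\}$. Consequently $\omega=E[\omega'\mid\xi,g]$, where

$$\omega'=\frac Rm\Big(\frac\xi{n_1}\Big)^{\iota}\,\zeta^{n_1}e^{x}\,\frac{(n_1)_N}{t^N}.$$

By Jensen's inequality it suffices to bound $E(1-\omega')_+1_{\mathcal G}$.

*A lower bound on $\omega'$.* Suppose that $N\le n_1/2$, and let $\Psi(j,u)=u-j\log(1+u/j)$. The inequality $\log(n_1)_N\ge\int_{n_1-N}^{n_1}\log u\,du$ gives

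$$\log\{\zeta^{n_1}e^x(n_1)_N/t^N\}\ge\Psi(n_1,\ \xi-n_1)-\Psi\big(n_1-N,\ \xi-n_1-(x-N)\big).$$

On the segment joining these two arguments, $j$ and $j+u$ lie in $[n_1/4,9n_1/4]$. There $|\partial_u\Psi|\le A|u|/n$ and $|\partial_j\Psi|\le Au^2/n^2$. With $H=1+|\xi-n_1|/\sqrt n$, we obtain

$$-\log\omega'\le A\Big\{d+\frac{H(1+|x-N|)}{\sqrt n}+\frac{(x-N)^2}n+\frac{H^2N}n\Big\}.$$

Since $N\le And+|x-N|$ and $\min(1,u^2)\le|u|$, it follows that

$$(1-\omega')_+\le AH^2\Big\{d+\frac{1+|x-N|}{\sqrt n}\Big\}.\tag{10}$$

If $N>n_1/2$, then $|x|+|x-N|>n_1/2$, so (10) holds trivially for large $A$.

By (9) and $E[d\mid\xi]\le\sqrt{D_\xi/n}$, the conditional expectation of (10) over $\mathcal G$ is at most $AH^2\sqrt{D_\xi/n}$. Finally, $EH^4\le A$, and the Cauchy–Schwarz inequality completes the proof. ∎

### A.6 Proofs of Lemma 2 and the corollaries

*Proof of Lemma 2.* Suppose that $\xi\ge n/2$, which fails with probability at most $A/n$. On the segment from $0$ to the minimizer, the criterion is at most its value at $0$. Since $(m-u)_+^2\ge m^2-2mu$, each point $w$ of the segment satisfies

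$$\xi\|w\|^2\le2m\,g^Tw-2h(w)+2h(0).$$

If also $\xi\|w\|^2\le R^2$, then $2m\le3R$. Using $2h(0)\le\operatorname{pen}(\beta)$, we get

$$\tfrac12\xi\|w\|^2+R|g^Tw|\le\Gamma.\tag{11}$$

When $\Gamma<R^2/2$, no point of the segment can have $\xi\|w\|^2=R^2$, so (11) holds at the minimizer. Thus $d\le4\Gamma/R^2$, which is trivial when $\Gamma\ge R^2/2$. This gives $D\le A\bar D$.

For (a), use $b^TLb\ge\frac12(b-\beta)^TL(b-\beta)-\beta^TL\beta$ and maximize the resulting quadratic. We obtain

$$\Gamma\le2\operatorname{pen}(\beta)+16\sigma_n^2Z^T(C+\lambda_2L/n)^+Z,$$

and (a) follows on taking expectations.

For (b), $4R\|Z\|_\infty\le\lambda_1/2$ with probability at least $1-1/n$. For each $j$,

$$\tfrac12|b_j-\beta_j|+|\beta_j|-|b_j|\le\tfrac32\min(|\beta_j|,|b_j-\beta_j|).$$

The sum of these minima is at most $\min\{|\beta|_1,\sqrt{s/\phi}\,\|b-\beta\|_C\}$. Bounding $-\lambda_2b^TLb$ by zero and maximizing over $\|b-\beta\|_C$ gives (b). ∎

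*Proof of Corollary 1.* Rescale so that $\sigma_n=1$. By Theorem 3 we may replace $\hat\beta$ by $\beta^*$. Let $w'=F^TU/\sqrt n$. Comparison with the value of its criterion at zero gives $\frac34n\|w'\|^2+2R|g^Tw'|\le\Gamma$.

Since $\bar D=o(n)$, we have $\Gamma=O_p(\bar D)$. By (11),

$$\|w\|^2=O_p(\bar D/n),\qquad |\rho-R|+|g^T(w-w')|=O_p(\bar D/\sqrt n),\qquad t-n=O_p(\sqrt n+\bar D).$$

In particular $\rho>0$ with probability tending to one. Then $\rho g-tw\in\partial h(w)$, while $Rg-nw'\in\partial h(w')$. Monotonicity of $\partial h$ and Young's inequality give

$$n\|w-w'\|^2\le2|\rho-R|\,|g^T(w-w')|+(t-n)^2\|w\|^2/n=O_p(\bar D^2/n).\qquad∎$$

*Proof of Corollary 2.* Couple the triples so that $\hat O=O^*$ except with probability $A\sqrt{D/n}$. When they agree, $\hat Z-Z=(\hat t-t)C\delta/\rho$, which vanishes if $w=0$. As in A.5, it remains to consider $|\xi-n_1|\le n_1/2$ and $g\in\mathcal G$. There

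$$\|C^{-1/2}(\hat Z-Z)\|=|\hat t-t|\,\alpha/\rho\le A|\hat t-t|\sqrt{d/n}.$$

By (8), $\bar N=\operatorname{tr}[M(M+M')^{-1}]$ with $M=tF_STF_S^T$ and $M'=F_Saa^TF_S^T+\lambda_2L_{SS}$. By the Sherman–Morrison formula, adding a non-negative rank-one matrix to either argument changes such a trace by at most one. Hence $|\bar N-\operatorname{df}(t)|\le2$.

Since $\operatorname{df}$ is continuous and non-decreasing,

$$|\hat t-t|\le|t+\operatorname{df}(t)-n|\le|\xi-n_1|+|x-\bar N|+3 .$$

The result follows from Lemma 4, $d\le1$ and the Cauchy–Schwarz inequality. ∎

## REFERENCES

Asgari,K., Montanari,A. and Saeed,B. (2025) Local minima of the empirical risk in high dimension: general theorems and convex examples. arXiv:2502.01953.

Azaïs,J.-M. and Wschebor,M. (2009) *Level Sets and Extrema of Random Processes and Fields*. Wiley.

Bellec,P.C. and Kuchibhotla,A.K. (2019) First order expansion of convex regularized estimators. arXiv:1910.05480.

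Bellec,P.C. and Zhang,C.-H. (2021) Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Stat.*, **49**, 1864–1903.

Bellec,P.C. and Zhang,C.-H. (2023) Debiasing convex regularized estimators and interval estimation in linear models. *Ann. Stat.*, **51**, 391–436.

Celentano,M., Montanari,A. and Wei,Y. (2023) The Lasso with general Gaussian designs with applications to hypothesis testing. *Ann. Stat.*, **51**, 2194–2220.

Evans,L.C. and Gariepy,R.F. (1992) *Measure Theory and Fine Properties of Functions*. CRC Press.

Gordon,Y. (1988) On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.*, **1317**, 84–106.

Han,Q. and Shen,Y. (2023) Universality of regularized regression estimators in high dimensions. *Ann. Stat.*, **51**, 1799–1823.

Hebiri,M. and van de Geer,S. (2011) The Smooth-Lasso and other $\ell_1+\ell_2$-penalized methods. *Electron. J. Stat.*, **5**, 1184–1226.

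Javanmard,A. and Montanari,A. (2018) Debiasing the lasso: optimal sample size for Gaussian designs. *Ann. Stat.*, **46**, 2593–2622.

Knight,K. and Fu,W. (2000) Asymptotics for lasso-type estimators. *Ann. Stat.*, **28**, 1356–1378.

Li,C. and Li,H. (2008) Network-constrained regularization and variable selection for analysis of genomic data. *Bioinformatics*, **24**, 1175–1182.

Li,C. and Li,H. (2010) Variable selection and regression analysis for graph-structured covariates with an application to genomics. *Ann. Appl. Stat.*, **4**, 1498–1516.

Louart,C. (2026) A central limit theorem for regularized M-estimators. arXiv:2608.15034.

Maillard,A., Ben Arous,G. and Biroli,G. (2020) Landscape complexity for the empirical risk of generalized linear models. *Proc. Mach. Learn. Res.*, **107**, 287–327.

Marcus,A.W., Spielman,D.A. and Srivastava,N. (2015) Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem. *Ann. Math.*, **182**, 327–350.

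Minty,G.J. (1962) Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, **29**, 341–346.

Miolane,L. and Montanari,A. (2021) The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. *Ann. Stat.*, **49**, 2313–2335.

Skovgaard,I.M. (1990) On the density of minimum contrast estimators. *Ann. Stat.*, **18**, 779–789.

Stojnic,M. (2013) A framework to characterize performance of LASSO algorithms. arXiv:1303.7291.

Thrampoulidis,C., Oymak,S. and Hassibi,B. (2015) Regularized linear regression: a precise analysis of the estimation error. *Proc. Mach. Learn. Res.*, **40**, 1683–1709.

Zhou,Q. (2014) Monte Carlo simulation for lasso-type problems by estimator augmentation. *J. Am. Stat. Assoc.*, **109**, 1495–1516.
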